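# IDENTIFIABILITY IN DEEP EVIDENTIAL REGRESSION: A ONE-LOOP PROOF FOR SOFTPLUS HEADS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Student-$t$ predictive of Deep Evidential Regression (DER) involves the evidence strength $\nu$ and the scale $\beta$ only through $\beta(1+1/\nu)$. The main theorem of Anonymous (2026) shows that this product still determines $\nu$ and $\beta$ when they are affine softplus heads, not both constant, on fixed features with positive density on an open set. Its proof expands two tails under eight sign patterns and then excludes collisions between patterns. We give a short proof of the full theorem that needs neither softplus tail estimates nor sign cases. Softplus is a logarithm, so a loop around one complex branch point adds $2\pi i$ to a head or leaves it unchanged. Repeating the loop turns the product into one of three elementary rational functions, each of which displays the values of the heads. The multivariate theorem follows, and the argument also covers the fixed output offsets used in implementations.

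## 1 INTRODUCTION

Deep Evidential Regression (DER; Amini et al., 2020) trains a network to output a Normal-Inverse-Gamma (NIG) prior at each input. The prior has four parameters, from which aleatoric and epistemic uncertainty are computed. The Student-$t$ predictive that is fitted to the data has only three.

At a single input, therefore, the predictive cannot separate evidence strength from scale (Meinert et al., 2023; Jürgens et al., 2024). Anonymous (2026), called *the source paper* below, shows that sharing weights across inputs can separate them. Its central result, Theorem 3.3, states that two affine softplus heads are identifiable unless both are constant. Its other four theorems are short algebraic arguments or reductions to the scalar case.

The difficulty lies in the source paper's Lemma B.3, which recovers four real parameters from the tails of a function of one variable. The tails change with the signs of two slopes, and different sign patterns can produce tails of the same type. We recover the *values* of the heads at a point instead. The weights then follow because softplus is injective.

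This paper contributes:

- **A short proof of scalar identifiability.** One loop in the complex plane and three exact identities prove the theorem at full strength (Theorem 3.2). The analytic inputs are the one-variable identity theorem and the change of a logarithm around a zero.
- **A self-contained route to the multivariate result.** We read the Student-$t$ parameters directly off the density (Lemma C.1) and then carry out the source paper's gauge reduction (Theorem 3.3). No result of that paper is assumed.

Section 2 fixes the setting and credits earlier work. Section 3 states the results, and Section 4 gives two examples. The complete proof of the main theorem is in Section B.

## 2 Problem and Prior Work

### 2.1 DER Parameterization

Put $c(t)=1+1/t$, a decreasing bijection from $(0,\infty)$ onto $(1,\infty)$. The NIG outputs $\gamma\in\mathbb R$, $\nu>0$, $\alpha>1$, $\beta>0$ give a Student-$t$ predictive with

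$$\text{location }\gamma,\qquad \text{squared scale }\beta\,c(\nu)/\alpha,\qquad \text{degrees of freedom }2\alpha. \tag{1}$$

### 2.2 Amplitude regimes and identifiability target

By (1) and Lemma C.1, two models have the same predictive at an input exactly when they agree there on $\gamma$, on $\alpha$ and on the *predictive product* $\beta\,c(\nu)$. Identifiability thus asks whether this product determines $\nu$ and $\beta$, up to null sets of the input law $P_X$.

In the *global* regime, $\nu$ is one number and $\beta$ ranges over a class of functions. In the *per-sample* regime, both are evaluated at $z=\phi(x)$ for a fixed measurable $\phi:\mathcal X\to\mathbb R^k$. With $s(r)=\log(1+e^r)$ and $\theta=(u,d,w,b)\in\mathbb R^k\times\mathbb R\times\mathbb R^k\times\mathbb R$, set

$$\nu_\theta(z)=s(u^\top z+d),\qquad \beta_\theta(z)=s(w^\top z+b),\qquad Q_\theta=\beta_\theta\,c(\nu_\theta).$$

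Call $\theta$ *nondegenerate* if $(u,w)\ne(0,0)$.

**Notation.** The index $j\in\{1,2\}$ labels two competing models, and $i$ is the imaginary unit. Section A lists the symbols used in the proof.

### 2.3 Prior work and positioning

The source paper contains the only earlier proof of Theorem 3.2 that we know. Table 1 compares the two arguments.

Table 1: What each proof of the main theorem requires.

| Task | Source paper, Section B | This paper, Section B |
|---|---|---|
| Use almost-everywhere equality | Zero sets of real-analytic functions on $\mathbb R^k$ (Mityagin, 2020) | Continuity and the one-variable identity theorem |
| Use the form of softplus | Expansions with remainders at both ends of the line | A loop adds $0$ or $2\pi i$ |
| Separate the heads | Eight sign cases, some mirrored, with slope-cancellation subcases | Three exact one-line identities |
| Distinguish the cases | A table of tail types and a further contradiction where types overlap | One limit, equal to $0$, equal to $1$, or greater than $1$ |
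| Recover the weight vectors | A dense set of directions | Affine functions that agree on an open set are equal |

**Deep Evidential Regression and its ambiguity.** Meinert et al. (2023) and Jürgens et al. (2024) describe the pointwise degeneracy. Meinert & Lavin (2021) remove it by tying two evidence parameters together, and Wang (2026) by supplying the aleatoric variance separately. The theorems in Section 3 are due to the source paper, as are the reduction to the product, the restriction to lines and the gauge. Our contribution is the argument that separates the two heads.

**Complex singularities and network identifiability.** Fefferman (1994) recovers $\tanh$ networks from the singularities of their analytic continuations, and Vlačić & Bölcskei (2021) develop this method. Nguyen et al. (2026, Section B.2) use the singularities of softplus to prove linear independence statements.

**Repeated loops.** Circling a branch point repeatedly is the classical way to show that the logarithm is not algebraic. Closest to our method, Yamins & Nayebi (2026, Section A.4.3) use the resulting $2\pi i$ shifts to convert identities between deep softplus networks into algebra, under minimality and regularity conditions. We apply the same classical device to the DER product. Here no genericity condition is needed, and the heads may share all their branch points.

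## 3 Theory

### 3.1 Scalar identifiability

We first record the global regime for completeness. Its original proof is already elementary, and we claim no simplification of it.

**Definition 3.1** (Scale-separation)**.** A class $\mathcal F$ of positive measurable functions is *scale-separated* if no two of its members satisfy $\beta_2=a\beta_1$ $P_X$-a.e. for a constant $a\neq1$.

**Proposition 3.1** (Global evidence; source paper, Theorems 3.1 and 3.2)**.** *The map $(\nu,\beta)\mapsto\beta\,c(\nu)$ on $(0,\infty)\times\mathcal F$ is injective up to $P_X$-null sets if and only if $\mathcal F$ is scale-separated.*

When $\nu$ varies with the input, the ratio of two competing scales need not be constant, and this criterion no longer applies. The main theorem treats that case.

**Theorem 3.2** (Per-sample softplus-affine identifiability; source paper, Theorem 3.3)**.** *Suppose that the law of $\phi(X)$ has a Lebesgue density that is positive almost everywhere on a nonempty open set $U\subseteq\mathbb R^k$.*

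*(a) If $\theta_1$ is nondegenerate, $\theta_2$ is arbitrary, and $Q_{\theta_1}\circ\phi=Q_{\theta_2}\circ\phi$ $P_X$-a.e., then $\theta_1=\theta_2$.*

*(b) For each $C>0$, the parameters with $u=w=0$ and product $C$ form the curve $b=s^{-1}\big(C/c(s(d))\big)$, $d\in\mathbb R$.*

*(c) If $\theta$ is nondegenerate, then $Q_\theta\circ\phi$ is not $P_X$-a.e. constant. Moreover, $Q_\theta$ is nonconstant on every line whose direction $v$ satisfies $(u^\top v,w^\top v)\neq(0,0)$.*

*Proof sketch.* Restrict the heads to a line through a point of $U$, and let the line parameter become complex. After $n$ turns around a branch point, the values $(B,N)$ of $(\beta,\nu)$ at the starting point become $(B+\varepsilon\zeta,\,N+\delta\zeta)$, where $\zeta=2\pi in$ and $\varepsilon,\delta\in\{0,1\}$. The two products remain equal. Letting $n\to\infty$ reveals $B$ or $N$, and $n=0$ gives the other. Section B has the full proof. □

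**Output offsets.** Implementations often add a fixed constant such as $10^{-4}$ to each softplus output, as in Table 19 of the source paper. Part (a) holds for fixed nonnegative offsets with the same proof: an offset changes no loop increment, and the activation remains positive and injective.

### 3.2 Multivariate gauge-fixing

For targets in $\mathbb R^m$, a Normal-Inverse-Wishart head outputs $\mu_0\in\mathbb R^m$, $\kappa>0$, $\nu_W>m-1$ and a symmetric positive-definite (SPD) matrix $\Psi$, each of which may depend on $x$. Its predictive is Student-$t$ with location $\mu_0$, degrees of freedom $q=\nu_W-m+1$ and scale matrix $\Lambda=c(\kappa)\Psi/q$.

**Definition 3.2** (Gauge)**.** A *gauge* is a positive function $g$ on SPD matrices with $g(a\Psi)=a\,g(\Psi)$ for all $a>0$. Given $g$, write $\Psi=\beta S$, with *amplitude* $\beta=g(\Psi)$ and *shape* $S=\Psi/g(\Psi)$.

**Theorem 3.3** (Multivariate identifiability; source paper, Theorems 3.4 and 3.5)**.** *Fix a gauge. The predictive determines $\mu_0$, $\nu_W$ and $S$ $P_X$-a.e. In addition:*

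*(a) If $\kappa$ is global and $\beta$ ranges over $\mathcal F$, then $(\kappa,\beta)$ is identifiable exactly when $\mathcal F$ is scale-separated.*

*(b) If $(\kappa,\beta)=(\nu_\theta\circ\phi,\ \beta_\theta\circ\phi)$ and the density condition of Theorem 3.2 holds, then the predictive determines $\theta$ exactly when $\theta$ is nondegenerate.*

The proof is in Section C.

## 4 EXAMPLES

**A collision of tail types.** The most delicate step of the original proof excludes an identity

$$K\,s(a_0t+b_0)=s(at+b)\,c\big(s(rt+d)\big),\qquad K>1,\quad a_0,a,r>0.$$

The two sides can have identical leading terms at both ends of the real line, so that proof compares lower-order terms. Here we circle a zero of $1+e^{rt+d}$. The right side falls in the first or second row of (4) below. The left side falls in the third row or stays constant, so the identity is impossible.

**An activation without branch points.** Take exponential heads $\beta=e^A$ and $\nu=e^R$, with $A$ and $R$ affine. Their product $e^A+e^{A-R}$ is unchanged by $(A,R)\mapsto(A-R,-R)$, so the analogue of Theorem 3.2 is false. Positivity, monotonicity and analyticity of the activation are therefore not enough. The further property used in our proof is logarithmic branching.

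## 5 Conclusion

Affine softplus heads are identifiable because an equality of predictive products persists on other branches of the logarithm. One real equation for $(\beta,\nu)$ at a point thereby becomes a sequence of equations with a unique solution. When both heads are constant there is no branch point, and this is exactly the case in which identifiability fails.

**Limitations and open questions.** The proof uses elementary complex analysis, whereas the original stays with real variables. Both concern exact equality of population predictives on fixed features. Neither bounds the parameter error when two predictives are merely close, and neither shows that the identified parameters measure epistemic uncertainty faithfully.

## AI use statement

An AI model wrote this paper, including its proofs. The proofs rely on no computation and have not been machine-checked.

## A SYMBOL MAP

| Symbol | Meaning |
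|---|---|
| $s(r)$, $c(t)$ | $\log(1+e^r)$ and $1+1/t$ |
| $B_j,\ N_j$ | Values of $\beta_{\theta_j}$ and $\nu_{\theta_j}$ at the chosen point $z$ |
| $\tau,\ \Gamma$ | A branch point and a loop around it |
| $\varepsilon_j,\ \delta_j$ | Indicators that the $\beta$-head and the $\nu$-head of model $j$ branch at $\tau$ |

## B FULL PROOFS: SCALAR IDENTIFIABILITY

**Proof of Proposition 3.1.** Equal products give $\beta_2=a\beta_1$ a.e., with $a=c(\nu_1)/c(\nu_2)$. Scale-separation forces $a=1$, so $\nu_1=\nu_2$ and $\beta_1=\beta_2$ a.e. Conversely, suppose $\beta_2=a\beta_1$ a.e. with $a\ne1$, labelled so that $a>1$. The distinct values $\nu_1=1/(2a-1)$ and $\nu_2=1$ then both give the product $2a\beta_1$. □

The main proof uses two textbook facts (Ahlfors, 1979, Chapters 4 and 8).

- **Identity theorem.** A holomorphic function on a disc whose zeros accumulate inside the disc is identically zero. Hence a polynomial relation among holomorphic functions persists when all of them are continued along the same path.
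- **Continuation of a logarithm.** Let $E$ be entire. A local logarithm of $E$ continues along any piecewise smooth loop $\Gamma$ that avoids the zeros of $E$, and it returns increased by $\int_\Gamma E'/E$. Over a counterclockwise circle, this integral is $2\pi i$ times the number of enclosed zeros, counted with multiplicity.

**Proof of Theorem 3.2(a).**

*Step 1: restrict to a line.* The set of points of $U$ where $Q_{\theta_1}\ne Q_{\theta_2}$ is open and has probability zero. By the density condition it is empty.

Fix $z\in U$, and put $B_j=\beta_{\theta_j}(z)>0$ and $N_j=\nu_{\theta_j}(z)>0$. It suffices to prove $(B_1,N_1)=(B_2,N_2)$. Indeed, $z$ is arbitrary and $s$ is injective, so the corresponding affine preactivations then agree on $U$ and have the same coefficients.

Let $v$ be a nonzero vector among $u_1,w_1$, and write $\beta_j(t),\nu_j(t)$ for the heads at $z+tv$. For real $t$ near $0$, clearing denominators gives

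$$\beta_1(1+\nu_1)\,\nu_2=\beta_2(1+\nu_2)\,\nu_1. \tag{2}$$

*Step 2: circle a branch point.* Each of the four heads is a logarithm of an entire function $E(t)=1+e^{at+h}$ with $a,h$ real. If $a=0$, then $E$ has no zeros. Otherwise its zeros are $((2\ell+1)\pi i-h)/a$ for $\ell\in\mathbb Z$. They are nonreal, and they are simple because $E'=-a$ there. Let $Z$ be the union of the four zero sets. It has finitely many points in each bounded set.

By the choice of $v$, at least one of $\beta_1,\nu_1$ has $a\neq0$. Let $\tau$ be a zero of its function $E$. Take a loop $\Gamma$ in $\mathbb C\setminus Z$ that runs from $0$ to a point near $\tau$, goes once counterclockwise around a circle enclosing $\tau$ and no other point of $Z$, and returns by the same path. Continuation along $\Gamma$ adds $2\pi i$ to each head whose $E$ vanishes at $\tau$, and leaves the other heads unchanged. Write the increments of $\beta_j$ and $\nu_j$ as $2\pi i\,\varepsilon_j$ and $2\pi i\,\delta_j$. Then $\varepsilon_j,\delta_j\in\{0,1\}$ and $(\varepsilon_1,\delta_1)\ne(0,0)$.

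By the identity theorem, (2) holds on a disc about $0$ and still holds after $n$ turns along $\Gamma$. Evaluate it at $t=0$ and divide by the two continued values of $\nu$, which have real parts $N_j>0$. We obtain

$$F_1(\zeta)=F_2(\zeta)\quad\text{for }\zeta=2\pi in,\ n=0,1,2,\dots,\qquad\text{where }F_j(\zeta)=(B_j+\varepsilon_j\zeta)\Big(1+\frac1{N_j+\delta_j\zeta}\Big). \tag{3}$$

*Step 3: read off the values.* Dropping the index $j$ and multiplying out,

$$F(\zeta)=\begin{cases}
B+\dfrac{B}{N+\zeta}, & (\varepsilon,\delta)=(0,1),\\[2mm]
\zeta+B+1+\dfrac{B-N}{N+\zeta}, & (\varepsilon,\delta)=(1,1),\\[2mm]
c(N)\,\zeta+B\,c(N), & (\varepsilon,\delta)=(1,0).
\end{cases} \tag{4}$$

No row is constant along $\zeta=2\pi in$. So $F_1$ is nonconstant on this sequence, and (3) gives $(\varepsilon_2,\delta_2)\ne(0,0)$ as well.

As $n\to\infty$, the ratio $F(\zeta)/\zeta$ tends to $0$, $1$ and $c(N)>1$ in the three rows respectively. Hence $F_1$ and $F_2$ lie in the same row. In the first two rows, $0=F_1-F_2\to B_1-B_2$, so $B_1=B_2$. In the third, the limit of the ratio gives $c(N_1)=c(N_2)$. At $n=0$, (3) reads $B_1c(N_1)=B_2c(N_2)$, so each of these two equalities implies the other. Since $c$ is injective, $(B_1,N_1)=(B_2,N_2)$. □

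**Proof of Theorem 3.2(b) and (c).** Since $s:\mathbb R\to(0,\infty)$ is a bijection, solving $s(b)\,c(s(d))=C$ for $b$ gives (b). In particular, every positive constant is the product of a degenerate parameter. By (a), no nondegenerate parameter has that product a.e., which is the first claim of (c). For the second, apply the first to the heads restricted to the line, with $k=1$, $\phi$ the identity and $P_X$ Gaussian. □

## C FULL PROOFS: MULTIVARIATE GAUGE

**Lemma C.1** (Student-$t$ identifiability; standard)**.** *A Student-$t$ law on $\mathbb R^m$, $m\ge1$, determines its location $\mu$, its degrees of freedom $q>0$ and its SPD scale matrix $\Lambda$.*

*Proof.* The law determines its continuous density $p$, which satisfies

$$\frac{p(\mu+y)}{p(\mu)}=\Big(1+\frac{y^\top\Lambda^{-1}y}{q}\Big)^{-(q+m)/2}.$$

The unique maximizer of $p$ is $\mu$. For $y\ne0$, the ratio $\log p(\mu+ry)/\log r$ tends to $-(q+m)$ as $r\to\infty$, which gives $q$. The display then gives $y^\top\Lambda^{-1}y$ for every $y$, and hence $\Lambda$. □

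**Proof of Theorem 3.3.** By Lemma C.1, knowing the predictive at an input is equivalent to knowing $(\mu_0,q,\Lambda)$ there. Homogeneity of $g$ gives

$$\nu_W=q+m-1,\qquad S=\Lambda/g(\Lambda),\qquad \beta\,c(\kappa)=q\,g(\Lambda).$$

Conversely, these three quantities determine $q$ and $\Lambda=\beta\,c(\kappa)S/q$. Two predictives therefore agree exactly when $\mu_0$, $\nu_W$, $S$ and $\beta\,c(\kappa)$ agree. Part (a) now follows from Proposition 3.1, and part (b) from Theorem 3.2(a) and (b). □
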